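# On the Convergence Bound of P3: A Proof by Expanding One Square

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

P3 is a peer-to-peer algorithm for personalized learning due to Basmadjian, Boubouh, Boussetta, Guerraoui and Maurer. Their main theorem bounds the smallest expected squared gradient norm over $T$ iterations by a term of order $1/T$ plus a constant $U/(1-V)$. It assumes a smooth cost, a small learning rate, two moment conditions on the stochastic gradient, and $V<1$. In this paper, we prove that theorem, with the same constants, by expanding a single square. The proof uses only the two moment conditions and $V<1$, and shows that they already force $\|\nabla F(w)\|^2\le U/(1-V)$ at every point $w$. The theorem is therefore true, but as stated it does not distinguish P3 from any other algorithm. We also show that restoring a factor 2 in the definition of $V$ gives a guarantee that does depend on the algorithm. This variant keeps the smoothness and learning rate assumptions, requires the new constant to be below 1, and follows from a known descent argument.

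## CCS CONCEPTS

• **Computing methodologies → Machine learning**.

## KEYWORDS

Peer-to-peer learning, biased stochastic gradients, non-convex optimization, moment assumptions.

## 1 INTRODUCTION

In peer-to-peer (P2P) learning, devices train their models by exchanging information with their neighbors, with no server involved. Their data are usually heterogeneous, so the gradient computed by a peer may be a biased estimate of the gradient of its personalized cost. Guarantees in this setting typically bound the gradient norm by a vanishing term plus an error floor.

Basmadjian et al. [1] give such a guarantee for their algorithm P3. Their proof has three stages. It bounds the error of the aggregated gradient, shows by a geometric argument that this gradient points in a descent direction on a certain set $\mathcal W$, and then telescopes a descent inequality, with a case distinction on $\mathcal W$. The technique of Ajalloeian and Stich [2] gives a shorter route, which is the simplest earlier one that we know. It removes the geometric stage and the case distinction, but it still follows the iterates one step at a time.

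Is it necessary to follow the iterates at all? We show that it is not. If $G$ is the stochastic gradient at a point $w$, the theorem follows from the inequality

$$\mathbb E\,\big\|G-\tfrac12\nabla F(w)\big\|^2\ \ge\ 0 .$$

Our contributions are the following:

- We prove the main theorem of [1] at full strength, using only its two moment assumptions and the condition $V<1$. The proof needs no smoothness, no upper bound on the learning rate, no property of the algorithm and no external result.
- We obtain a stronger conclusion under these hypotheses: the bound holds at every point of $\mathbb R^d$, without the $1/T$ term. Thus the theorem, as stated, is not evidence that P3 makes progress.
- We trace this to a missing factor 2, and prove the bound with a corrected constant $V'$, for smooth costs, $\gamma\le1/L$ and $V'<1$. Here the method is that of [2].

Section 2 recalls the setting and the algorithm. Section 3 states the results, Section 4 compares them with earlier work, and Section 5 concludes. Complete proofs are in Appendix A. The proof of the main theorem consists of A.1 and A.2 alone.

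## 2 PRELIMINARIES

### 2.1 Problem Setting

As in [1], we analyze one fixed peer. Its personalized cost is a differentiable, possibly non-convex function $F:\mathbb R^d\to\mathbb R$ with a global minimizer $w_*$. At a point $w$, the peer can compute a stochastic gradient $G(w,\xi)$, where $\xi$ is a random mini-batch. We write $[T]=\{1,\dots,T\}$.

### 2.2 The P3 Algorithm

P3 has a learning rate $\gamma>0$, a personalization parameter $\mu\in[0,1]$ and a filtering radius $\sigma\ge0$. Local training produces a starting point $w_1=w^{loc}$, which we treat as fixed. At round $k$, the peer draws a fresh mini-batch $\xi_k$ and computes $G_k=G(w_k,\xi_k)$. It accepts only received gradients that lie within distance $\sigma$ of $G_k$. Let $A_k$ be their average, with $A_k=G_k$ if none is accepted. The update is

$$w_{k+1}=w_k-\gamma\,AG_k,\qquad AG_k=\mu G_k+(1-\mu)A_k .$$

This is the filter analyzed in the appendix of [1]. The pseudocode of [1] instead compares the *squared* distance with $\sigma$. Our proof of the main theorem does not use the update rule, so it covers both conventions.

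## 3 THEORETICAL GUARANTEES

### 3.1 Assumptions

The following assumptions are those of [1]. The constants $L>0$ and $\rho,M,N\in\mathbb R$ do not depend on $w$.

**Assumption 1.** *(Smoothness) For all $w,w'\in\mathbb R^d$,*
$$\|\nabla F(w')-\nabla F(w)\|\le L\|w'-w\|.$$

**Assumption 2.** *(Biased gradient) For all $w\in\mathbb R^d$,*
$$\langle\nabla F(w),\mathbb E\,G(w,\xi)\rangle\ge\rho\,\|\nabla F(w)\|^2 .$$

**Assumption 3.** *(Bounded second moment) For all $w\in\mathbb R^d$,*
$$\mathbb E\,\|G(w,\xi)\|^2\le M+N\,\|\nabla F(w)\|^2 .$$

We also keep the two constants of [1]:

$$U=2\big((1-\mu)^2\sigma^2+M\big),\qquad V=2(1+N-\rho).$$

### 3.2 Convergence Analysis

Assumption 2 bounds the stochastic gradient from below, and Assumption 3 bounds it from above. Lemma 1 compares the two bounds.

**Lemma 1.** *Under Assumptions 2 and 3, every $w\in\mathbb R^d$ satisfies*
$$\big(\tfrac32-V\big)\,\|\nabla F(w)\|^2\le 2M .$$

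The main theorem follows at once.

**Theorem 2 (main theorem).** *Suppose that Assumptions 2 and 3 hold and that $V<1$. Then*
$$\|\nabla F(w)\|^2\le\frac{U}{1-V}\qquad\text{for every }w\in\mathbb R^d. \tag{1}$$
*In particular, for every $\gamma>0$, every $T\ge1$ and all random vectors $w_1,\dots,w_T$,*
$$\min_{k\in[T]}\mathbb E\,\|\nabla F(w_k)\|^2\le\frac{2\big(F(w^{loc})-F(w_*)\big)}{T\gamma(1-V)}+\frac{U}{1-V}. \tag{2}$$

Theorem 4 of [1], restated there as Theorem 5, is inequality (2) for the iterates of P3, under the additional hypotheses that Assumption 1 holds and $\gamma<1/L$.

**Remark 1.** Lemma 1 uses the assumptions only at the point $w$ under consideration. If they are required only at the iterates, conditionally on the past, the same proof gives (1) almost surely at each $w_k$, and hence (2).

**Scope of the hypotheses.** The hypotheses of [1] are consistent. For instance, the non-convex cost $F(w)=\cos w$ with $G=-\sin w$ satisfies them with $L=\rho=M=1$ and $N=0$, so that $V=0$. However, Lemma 1 shows that $V<3/2$ is possible only when $\nabla F$ is bounded on $\mathbb R^d$, which excludes every strongly convex cost. The threshold $3/2$ is exact: $F(w)=\frac12\|w\|^2$ and $G=w/2$ satisfy the assumptions with $\rho=\frac12$, $N=\frac14$ and $M=0$, so that $V=\frac32$.

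**The descent region.** The analysis in [1] establishes progress on the set
$$\mathcal W=\big\{w\in\mathbb R^d:\ (1-V)\|\nabla F(w)\|^2\ge U\big\},$$
and uses this set to argue that local training should stop before a critical iteration. Lemma 1 shows that this argument does not provide such an iteration.

**Corollary 3.** *Under Assumptions 2 and 3, if $U>0$, then $\mathcal W$ is empty.*

### 3.3 A Guarantee That Depends on the Algorithm

In the computation leading to inequality (3) of [1], the square $\mathbb E\|G-\nabla F\|^2$ is expanded with the cross term $-\langle\mathbb E G,\nabla F\rangle$ in place of $-2\langle\mathbb E G,\nabla F\rangle$. For $\rho\ge0$ the result is still a valid upper bound, but the loss is what makes $V<1$ so restrictive. Keeping the factor 2 replaces $V$ by

$$V'=2(1+N-2\rho).$$

**Theorem 4 (corrected constant).** *Suppose that Assumptions 1, 2 and 3 hold, that $0<\gamma\le1/L$ and that $V'<1$. Then the iterates of Section 2.2 satisfy*
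$$\frac1T\sum_{k=1}^T\mathbb E\,\|\nabla F(w_k)\|^2\le\frac{2\big(F(w^{loc})-F(w_*)\big)}{T\gamma(1-V')}+\frac{U}{1-V'} .$$

When $\rho\ge0$, we have $V'\le V$, so Theorem 4 covers every case of the theorem in [1]. It also covers costs with unbounded gradients. For $F(w)=\frac12\|w\|^2$ and $G=w$, we may take $\rho=N=1$ and $M=0$, which gives $V'=0$. No pointwise bound such as (1) holds in this example, so a proof of Theorem 4 must use the update rule.

## 4 RELATED WORK

Moment conditions of the form of Assumptions 2 and 3 appear in the survey of Bottou, Curtis and Nocedal [3]. Demidovich et al. [4] compare many variants of them. In our notation, the constants of [3] satisfy $N\ge\rho^2$. This gives $V\ge2(1+\rho^2-\rho)\ge3/2$, so the condition $V<1$ lies outside the regime considered there.

The closest earlier idea to Lemma 1 is due to Nguyen et al. [5]. They observe that, for an unbiased estimator, a uniform bound on the second moment bounds the true gradient everywhere, and so contradicts strong convexity. Lemma 1 is an elementary analogue for biased estimators, and expanding a non-negative square is the usual proof of the Cauchy–Schwarz inequality. Our contribution is to notice that the hypotheses of [1] impose a uniform bound of this kind, and that this bound is at most the error floor of the theorem. We are not aware of an earlier statement of this fact.

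Ajalloeian and Stich [2] analyze biased stochastic gradient descent by combining smoothness with a bound on the gradient error and then telescoping. Li et al. [6] use a one-step inequality of the same type. Appendix A.4 adapts this argument to P3, together with the filtering estimate of [1], and we claim no novelty for that method. Table 1 compares the three routes to (2).

**Table 1: Ingredients of the proofs of inequality (2).**

| Ingredient | Proof in [1] | Method of [2] | This paper |
|---|---|---|---|
| Expanding a square with Assumptions 2 and 3 | yes | yes | yes |
| Estimate for the filter | yes | yes | no |
| Descent inequality from smoothness | yes | yes | no |
| Conditioning and telescoping | yes | yes | no |
| Angle estimate and cases on $\mathcal W$ | yes | no | no |

## 5 CONCLUSION

We proved the convergence theorem of P3 by expanding one square. The proof shows that Assumptions 2 and 3, together with $V<1$, place every point of the parameter space below the stated error floor. For smooth costs with $\gamma\le1/L$ and $V'<1$, the standard descent argument gives a guarantee of the same form that does depend on the algorithm. These observations concern only the theoretical analysis in [1], and have no bearing on its experiments or energy measurements.

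Both bounds become weaker as the filtering radius grows. Showing that collaboration helps would require an assumption on the quality of the neighbors' gradients, which we leave for future work.

## A PROOFS OF THEORETICAL RESULTS

Each result is recalled before its proof.

### A.1 Proof of Lemma 1

**Lemma 1.** *Under Assumptions 2 and 3, $(\frac32-V)\|\nabla F(w)\|^2\le2M$ for every $w$.*

*Proof.* Write $g=\nabla F(w)$ and $G=G(w,\xi)$. By Assumptions 2 and 3,

$$
\begin{aligned}
0\le2\,\mathbb E\big\|G-\tfrac12 g\big\|^2
&=2\,\mathbb E\|G\|^2-2\langle g,\mathbb E G\rangle+\tfrac12\|g\|^2\\
&\le2M+\big(2N-2\rho+\tfrac12\big)\|g\|^2
=2M-\big(\tfrac32-V\big)\|g\|^2 .\qquad\square
\end{aligned}
$$

### A.2 Proof of the main theorem

**Theorem 2.** *Under Assumptions 2 and 3, if $V<1$, then (1) and (2) hold.*

*Proof.* By Lemma 1, every $w$ satisfies
$$(1-V)\|\nabla F(w)\|^2\le2M\le U .$$
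Dividing by $1-V>0$ gives (1). Hence $\mathbb E\|\nabla F(w_k)\|^2\le U/(1-V)$ for every $k$, and (2) follows because $F(w^{loc})\ge F(w_*)$. $\square$

### A.3 Proof of Corollary 3

**Corollary 3.** *Under Assumptions 2 and 3, if $U>0$, then $\mathcal W$ is empty.*

*Proof.* Suppose that $w\in\mathcal W$, and let $g=\nabla F(w)$. By Lemma 1,
$$U\le(1-V)\|g\|^2\le2M-\tfrac12\|g\|^2\le U-\tfrac12\|g\|^2 .$$
Thus $g=0$, and the first inequality gives $U\le0$, a contradiction. $\square$

### A.4 Proof of Theorem 4

**Theorem 4.** *Under Assumptions 1, 2 and 3, if $0<\gamma\le1/L$ and $V'<1$, then the iterates of Section 2.2 satisfy*
$$\frac1T\sum_{k=1}^T\mathbb E\,\|\nabla F(w_k)\|^2\le\frac{2\big(F(w^{loc})-F(w_*)\big)}{T\gamma(1-V')}+\frac{U}{1-V'} .$$

*Proof.* Let $g_k=\nabla F(w_k)$. Since balls are convex, $\|A_k-G_k\|\le\sigma$, and so $\|AG_k-G_k\|\le(1-\mu)\sigma$.

By Assumption 1, $\nabla F$ grows at most linearly and $F$ at most quadratically. Assumption 3 then gives $\mathbb E\|w_k\|^2<\infty$ by induction on $k$, so all expectations below are finite.

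Integrating Assumption 1 along a segment gives $F(w')\le F(w)+\langle\nabla F(w),w'-w\rangle+\frac L2\|w'-w\|^2$. Since $\gamma L\le1$, we obtain

$$
\begin{aligned}
\frac2\gamma\big(F(w_{k+1})-F(w_k)\big)
&\le-2\langle g_k,AG_k\rangle+\|AG_k\|^2\\
&=\|AG_k-g_k\|^2-\|g_k\|^2\\
&\le2(1-\mu)^2\sigma^2+2\|G_k-g_k\|^2-\|g_k\|^2 .
\end{aligned}
$$

As $\xi_k$ is independent of $w_k$, Assumptions 2 and 3 give
$$\mathbb E\big[\|G_k-g_k\|^2\,\big|\,w_k\big]\le M+(1+N-2\rho)\|g_k\|^2 .$$

Taking expectations in the previous inequality yields
$$(1-V')\,\mathbb E\|g_k\|^2\le\frac2\gamma\,\mathbb E\big[F(w_k)-F(w_{k+1})\big]+U .$$

Sum over $k\in[T]$, use $w_1=w^{loc}$ and $F(w_{T+1})\ge F(w_*)$, and divide by $T(1-V')$. $\square$
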